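\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\tr}{^{\mathsf T}}

\title{\Large A Rounding Algorithm for the Asymmetric Traveling Salesman Problem\\ with Arbitrary Connectivity Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We round an arbitrary fractional circulation in a directed metric to an integral one, without the Held--Karp assumption that every cut has value at least one. All local connectivities of value at least one are preserved, and the cost grows by a factor $O((\log\log n)^3)$. For the Steiner version of the asymmetric traveling salesman problem, with $k$ groups, the factor is $O((\log\log (k+3))^2)$, improving on $O(\log n)$. The algorithm uses the recent strong thin tree theorem as a subroutine.
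\end{abstract}

\section{Introduction}
Consider a complete digraph on a set $V$ of $n$ vertices, with nonnegative arc costs $c$ that obey the triangle inequality. Each pair $u\neq v$ has a requirement $r(u,v)=r(v,u)\in\bZ_+$. We seek a cheapest multiset of arcs that is balanced at every vertex and contains $r(u,v)$ arc-disjoint paths from $u$ to $v$, for all $u,v$. The case $r\equiv1$ is, after shortcutting, the asymmetric traveling salesman problem (ATSP). More generally, let $V$ be partitioned into $k$ groups of size at least two, and let $r$ be $1$ within groups and $0$ between them. This is the \emph{asymmetric Steiner multicycle problem}: find cheap disjoint cycles such that each group lies on a single cycle.

For $U\subseteq V$, the arcs leaving and entering $U$ are denoted by $\delta^+(U)$ and $\delta^-(U)$. For $y\in\bQ_+^{V\times V}$ we write $y(F)=\sum_{e\in F}y_e$ and
\[
d_y(U)~=~y(\delta^+(U))+y(\delta^-(U)).
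\]
A \emph{circulation} is a vector $x\in\bQ_+^{V\times V}$ that is balanced at every vertex. Its \emph{local connectivities} are
\[
\lambda_x(u,v)~=~\min\{\,x(\delta^+(U)) : u\in U,\ v\notin U\,\}~=~\lambda_x(v,u).
\]
The \emph{classes} of $x$ are the maximal sets of two or more vertices in which all pairs have $\lambda_x\ge1$. They are pairwise disjoint. Logarithms written $\log$ have base two.

The natural relaxation of the problem is
\begin{equation}\label{eq:lp}
\begin{array}{lll}
\min & c\tr x\\
\text{s.t.} & x(\delta^+(U))~\ge~ r(u,v) &\quad\forall\,U\subsetneq V,\ u\in U,\ v\notin U\\
& x \text{ is a circulation.}
\end{array}
\end{equation}
For $r\equiv1$ it is the Held--Karp relaxation.

Frieze, Galbiati and Maffioli \cite{FGM} gave an $O(\log n)$-approximation for ATSP. Goemans, Harvey, Jain and Singh \cite{GHJS} showed by random sampling that a circulation \emph{whose cuts all have value at least one} can be rounded to a connected integral circulation at a loss of $O(\log n)$. Under the same hypothesis the loss has since dropped to $O(\log n/\log\log n)$ \cite{AGMOS} and then to a constant \cite{STV,TV,Vygen}, about $12.26$ in \cite{HY}. A constant also follows from the strong thin tree theorem \cite{Thin}. For general requirements, Jain \cite{Jain} achieves a factor $2$ in undirected network design. For the asymmetric Steiner multicycle problem, however, the best ratio known to us is the $O(\log n)$ of Fernandes, Lintzmayer and Moura \cite{FLM}.

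We remove the hypothesis on the cuts from the theorem of \cite{GHJS}, and at the same time replace its logarithmic loss by a power of $\log\log n$.

\begin{theorem}\label{thm:main}
Let $x$ be any circulation, and let $k$ be the number of its classes.
\begin{enumerate}
\item[(i)] In deterministic polynomial time one can find an integral circulation $z$ such that $\lambda_z(u,v)\ge1$ whenever $\lambda_x(u,v)\ge1$, and
$c\tr z\le O\big((\log\log(k+3))^2\big)\cdot c\tr x$.
\item[(ii)] In expected polynomial time one can find an integral circulation $z$ such that $\lambda_z(u,v)\ge\lambda_x(u,v)$ whenever $\lambda_x(u,v)\ge1$, and
$c\tr z\le O\big((\log\log(n+3))^3\big)\cdot c\tr x$.
\end{enumerate}
\end{theorem}

Applied to an optimal solution of \eqref{eq:lp}, part (i) bounds the approximation ratio and the integrality gap for the Steiner multicycle problem, where there are no more classes than groups. Part (ii) does the same for arbitrary requirements. For ATSP itself we have $k=1$, and the theorem gives an unspecified constant. We do not lower the known numerical ratio in that case.

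\section{The Algorithm}
There are three steps. First we extract from $x$ vertex-disjoint weighted graphs, each well connected when directions are ignored. Then we round each of these graphs separately. Finally we add arcs to restore the balance. The last two steps follow \cite{GHJS,AGMOS}, and the new work is in the first.

Call $y\in\bQ_+^{V\times V}$ \emph{routable} in $x$ if there is a weighted family of directed paths, with total weight $y_{s,t}$ on the paths from $s$ to $t$, that puts load at most $x_e$ on each arc $e$. In that case
\begin{equation}\label{eq:route}
c\tr y\le c\tr x \qquad\text{and}\qquad d_y(U)\le d_x(U)\quad\forall\,U\subseteq V.
\end{equation}
For any one class it is easy to route a well-connected graph in $x$. The difficulty is that many classes may want the same arcs. We will serve all of them within $O(\log\log(k+3))$ copies of $x$.

Three known results are used.
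\begin{description}
\item[Cut trees \cite{GH}.] For a circulation $x$ one can compute a rooted tree on $V$ with the following properties. Let $Z_v$ consist of $v$ and its descendants. If $v$ has parent $p$, then $x(\delta^+(Z_v))=\lambda_x(v,p)$, and we call this number the \emph{value} of the edge $vp$. Every $\lambda_x(u,v)$ equals the least value on the tree path from $u$ to $v$. (The undirected theorem applies because $x(\delta^+(U))=d_x(U)/2$.)
\item[Splitting off \cite{Frank,Jackson}.] For a circulation $x$ and a vertex set $W$, there is a circulation on $W$ with the same local connectivities between vertices of $W$ that is routable in $x$ along paths whose inner vertices avoid $W$.
\item[Strong thin trees \cite{Thin}.] There is a constant $C\ge1$ such that every $\kappa$-edge-connected multigraph has a spanning tree containing at most a $C/\kappa$ fraction of the edges of every cut. Such a tree can be found in deterministic polynomial time, even if multiplicities are given in binary.
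\end{description}

\subsection{Routing traffic through a minimum cut}
Paths that serve vertices outside a set $Z$ may have to pass through $Z$. We first show that they can do so with little damage inside.

Let $x^Z$ be the circulation on $Z\cup\{\omega\}$ obtained by shrinking $V\setminus Z$ to one vertex $\omega$, which is isolated if $Z=V$. A \emph{demand for $Z$} is a vector $q\in\bQ_+^{Z\times Z}$ such that
\[
\textstyle\sum_t q_{s,t}\le x^Z_{\omega,s}\quad\forall s\in Z
\qquad\text{and}\qquad
\sum_s q_{s,t}\le x^Z_{t,\omega}\quad\forall t\in Z.
\]
Its size is $|q|=\sum_{s,t}q_{s,t}$. An \emph{$(s,t)$-cycle} is a simple directed cycle that contains the arcs $(\omega,s)$ and $(t,\omega)$. We allow $s=t$.

The next claim is a fractional and local relative of Mader's theorem on removable paths \cite{Mader}. Its proof uses standard uncrossing, as in \cite{Jain}.

\begin{claim}\label{clm:remove}
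Suppose that $\lambda_{x^Z}(o,\omega)=x(\delta^+(Z))$ for some $o\in Z$, and let $q$ be a demand for $Z$. There is a nonnegative combination $f\le x^Z$ of cycles through $\omega$, in which the $(s,t)$-cycles have total weight $q_{s,t}$, such that
\[
\lambda_{x^Z-f}(u,v)~\ge~\lambda_{x^Z}(u,v)-|q|\qquad\text{for all distinct } u,v\in Z\cup\{\omega\}.
\]
\end{claim}
\begin{proof}
The weightings of cycles that satisfy the conclusion for some $q'\le q$ in place of $q$ form a nonempty rational polytope. Take a vertex maximizing $|q'|$, and put $y=x^Z-f$. Suppose that $q'_{s,t}<q_{s,t}$ for some $s,t$. Then $y_{\omega,s}>0$ and $y_{t,\omega}>0$.

For $\emptyset\ne U\subseteq Z$ let $R(U)=\max\{\lambda_y(u,v):u\in U,\ v\notin U\}$, where $v=\omega$ is allowed. Always $y(\delta^+(U))\ge R(U)$, and we call $U$ \emph{tight} if equality holds. Every minimum cut between two vertices has a tight side, namely the side without $\omega$. The set $Z$ is tight, since
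$y(\delta^+(Z))=x(\delta^+(Z))-|q'|\le\lambda_y(o,\omega)$.

We will find a convex combination $g$ of $(s,t)$-cycles in the support of $y$ such that $g(\delta^+(U))\le1$ for all tight $U$. For small $\epsilon>0$, subtracting $\epsilon g$ from $y$ then lowers each local connectivity by at most $\epsilon$. So $f+\epsilon g$ contradicts the choice of $f$. By the minimax theorem, it is enough to show that for any weights $w_U\ge0$ on the tight sets, some $(s,t)$-cycle $P$ in the support has
\begin{equation}\label{eq:minimax}
\sum_U w_U\,|P\cap\delta^+(U)|~\le~\sum_U w_U .
\end{equation}

Let $A,B$ be intersecting tight sets, neither containing the other. The function $R$ is skew-supermodular: $R(A)+R(B)$ is at most $R(A\cap B)+R(A\cup B)$ or at most $R(A\setminus B)+R(B\setminus A)$. In the first case the cut identities show that $A\cap B$ and $A\cup B$ are tight and that no support arc joins $A\setminus B$ and $B\setminus A$. In the second they show that $A\setminus B$ and $B\setminus A$ are tight and that no support arc joins $A\cap B$ and the complement of $A\cup B$. A cycle leaves a set as often as it enters it. Hence moving equal weight from $A$ and $B$ to the two new tight sets changes neither side of \eqref{eq:minimax}, for any $P$. It strictly decreases $\sum_U w_U|U|(|Z|+1-|U|)$. By minimizing this sum over all weightings that give the same two sides for every $P$, we may assume that the sets of positive weight form a laminar family.

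Let $U$ be a minimum cut between $u\in U$ and $v\notin U$. A maximum flow from $v$ to $u$ saturates $\delta^-(U)$ and avoids $\delta^+(U)$. So the head of every support arc entering $U$ can reach $u$ inside $U$. Likewise $u$ can reach, inside $U$, the tail of every support arc leaving $U$. For $U=Z$ this yields an $(s,t)$-cycle in the support. Now go through the laminar family from large sets to small ones. Whenever the cycle, read from $\omega$, visits the current set $U$, replace everything between its first entry and its last exit by a path inside $U$. This creates no additional visit to a set already processed. The final cycle leaves each set of the family at most once, which gives \eqref{eq:minimax}.
\end{proof}

\subsection{Constructing well-connected graphs}
Fix a rational $\gamma>0$ and a nonempty set $S\subseteq V$ of \emph{marked} vertices. Put
\[
J~=~\lfloor\log(1+\log|S|)\rfloor+1 .
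\]
For an integer $a\ge1$, let $2^{\nu(a)}$ be the largest power of two dividing $a$.

We cut disjoint subtrees, called \emph{pieces}, out of the cut tree of $x$. Each piece has a top vertex, an age and a level. The first top is the root, with age $1$. Given a top $o$ of age $a$, its level is $j=J-\nu(a)$, and its piece $\Pi$ consists of the vertices of $Z_o$ that can be reached from $o$ along tree edges of value at least $j\gamma$. A \emph{child} of $\Pi$ is a vertex $w\notin\Pi$ whose parent lies in $\Pi$. As in \cite{ST}, call $w$ \emph{heavy} if $|Z_w\cap S|>|Z_o\cap S|/2$, and \emph{light} otherwise. At most one child is heavy. Every child $w$ with $Z_w\cap S\neq\emptyset$ becomes a top, of age $a$ if it is heavy and $a+1$ if it is light.

Ages are at most $1+\log|S|<2^J$, so all levels lie in $\{1,\dots,J\}$. The pieces cover $S$, and every tree edge with exactly one end in a given piece has value less than $J\gamma$.

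Call a vertex $v$ \emph{$j$-sheltered} if, for every piece $\Pi'\subseteq Z_v$ of level $j$, the tree path from $v$ to the top of $\Pi'$ contains a vertex $u$ with $x(\delta^+(Z_u))\le(j-1)\gamma$. The ends of the path count. The levels were chosen for the following reason.

\begin{claim}\label{clm:shelter}
Every light child of a piece of level $j$ is $j$-sheltered.
\end{claim}
\begin{proof}
Let the piece have age $a$, let $w$ be a light child, and let $\Pi'\subseteq Z_w$ have level $j$ and age $a'$. Then $a'>a$ and $\nu(a')=\nu(a)$, so some integer $a''$ strictly between them has $\nu(a'')>\nu(a)$. Ages grow in steps of at most one, so the path from $w$ to $\Pi'$ passes through a piece of age $a''$. This piece has level at most $j-1$. The path therefore leaves it by an edge of value less than $(j-1)\gamma$.
\end{proof}

Let $\Pi$ be a piece with top $o$ and level $j$. A \emph{model} of $\Pi$ is a pair $y_\Pi\in\bQ_+^{\Pi\times\Pi}$, $b_\Pi\in\bQ_+^{\Pi}$ with $b_\Pi(\Pi)\le2J\gamma$ and
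\begin{equation}\label{eq:model}
d_{y_\Pi}(U)+b_\Pi(U)~\ge~\lambda_x(u,v)-(j-1)\gamma
\qquad\forall\,U\subseteq\Pi\setminus\{o\},\ u\in U,\ v\in\Pi\setminus U.
\end{equation}
The right-hand side is always at least $\gamma$. The vector $b_\Pi$ will account for connections to the heavy child, which we refrain from using.

\begin{claim}\label{clm:level}
For each $j$, the pieces of level $j$ have models such that $\sum_\Pi y_\Pi$ is routable in $x$.
\end{claim}
\begin{proof}
Put $T=(j-1)\gamma$. We prove the following by induction on $|Z_o|$.
\begin{quote}
Let $o$ be a vertex that is the top of a piece of level $j$ or lies in no piece of level $j$. Let $q$ be a demand for $Z_o$, and assume that $|q|\le T$ or that $o$ is $j$-sheltered. Then the pieces of level $j$ inside $Z_o$ have models such that $q+\sum_\Pi y_\Pi$ is routable in $x$ along paths inside $Z_o$.
\end{quote}
The claim is the case where $o$ is the root and $q=0$.

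Write $Z=Z_o$. Either $Z=V$, or $Z$ is a minimum cut between $o$ and its parent. So Claim~\ref{clm:remove} applies. It gives a combination $f$ of cycles which, with $\omega$ deleted, route $q$. Let $x'=x^Z-f$. Shrinking does not lower local connectivities, so
\begin{equation}\label{eq:rest}
\lambda_{x'}(u,v)\ge\lambda_x(u,v)-|q|\quad(u,v\in Z),
\qquad
\lambda_{x'}(o,\omega)= x'(\delta^+(Z)).
\end{equation}
For $w\in Z\setminus\{o\}$, the set $Z_w$ is a minimum cut of $x$ between $w$ and its parent. Hence \eqref{eq:rest} implies
\begin{equation}\label{eq:enter}
f(\delta^+(Z_w))~\le~|q|.
\end{equation}

\emph{Case 1: $o$ is the top of a piece $\Pi$ of level $j$.}
Here $|q|\le T$, because if $o$ is $j$-sheltered then $|q|\le x(\delta^+(Z))\le T$. If $\Pi$ has a heavy child, shrink its subtree in $x'$ to a vertex $h$. Otherwise let $h$ be a new isolated vertex. Split off all vertices outside $\Pi\cup\{h,\omega\}$, obtaining a circulation $\hat y$. Let $y_\Pi$ be the restriction of $\hat y$ to $\Pi\times\Pi$, and let $b_\Pi(v)=\hat y_{v,h}+\hat y_{h,v}$. The tree edge to the heavy child has value less than $J\gamma$, so $b_\Pi(\Pi)\le2J\gamma$.

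Take $U,u,v$ as in \eqref{eq:model} and put $U'=(\Pi\cup\{h\})\setminus U$. The left-hand side of \eqref{eq:model} is the weight of the arcs of $\hat y$ between $U$ and $U'$, which equals
\[
\hat y(\delta^+(U))+\hat y(\delta^+(U'))-\hat y(\delta^+(U\cup U')).
\]
By \eqref{eq:rest}, the first term is at least $\lambda_x(u,v)-T$. The second is at least $x'(\delta^+(Z))$, since $U'$ separates $o$ from $\omega$. The subtracted term is the weight entering $\omega$, which is at most $x'(\delta^+(Z))$. So we have a model of $\Pi$.

Splitting off routes $y_\Pi$ in $x'$ along paths that avoid $\omega$ and $h$. Together with the cycles of $f$, they form a family $\mathcal F$ of load at most $x^Z$. Let $N$ be the set of children of $\Pi$.

\emph{Case 2: $o$ lies in no piece of level $j$.}
Let $\mathcal F$ consist of the cycles of $f$ alone, and let $N$ be the set of children of $o$ in the tree.

\emph{The recursion.}
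For $w\in N$, let $q^w_{s,t}$ be the total weight of the maximal subpaths inside $Z_w$, of members of $\mathcal F$, that run from $s$ to $t$. Each such subpath is preceded by an arc entering $Z_w$ and followed by an arc leaving it. Thus $q^w$ is a demand for $Z_w$. Also, if $w$ lies in a piece of level $j$, then it is the top of that piece.

We check that $|q^w|\le T$ or that $w$ is $j$-sheltered. In Case 1, light children are $j$-sheltered by Claim~\ref{clm:shelter}. The subtree of the heavy child is visited only by cycles of $f$, so there $|q^w|\le|q|\le T$ by \eqref{eq:enter}. In Case 2, \eqref{eq:enter} gives $|q^w|\le|q|$, which suffices if $|q|\le T$. Otherwise $o$ is $j$-sheltered although $x(\delta^+(Z_o))\ge|q|>T$, and so $w$ is $j$-sheltered too.

By induction, each $q^w$ can be routed inside $Z_w$ together with models of all pieces of level $j$ in $Z_w$. Replace the old subpaths inside $Z_w$ by this new routing of $q^w$, which has the same endpoints and total weights. Shorten any resulting walks to paths. The sets $Z_w$ are disjoint, and the loads of arcs not inside one of them do not increase. This completes the induction.
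\end{proof}

\begin{claim}\label{clm:parts}
In polynomial time one can find disjoint sets $W_i\subseteq V$ and vectors $y_i\in\bQ_+^{W_i\times W_i}$ such that:
\begin{enumerate}
\item[(a)] $\sum_i y_i$ is routable in $Jx$;
\item[(b)] $d_{y_i}(U)\ge\gamma/4$ whenever $\emptyset\ne U\subsetneq W_i$;
\item[(c)] if $u\in S$ and $\lambda_x(u,v)>4J\gamma$, then $u$ and $v$ lie in the same set $W_i$, and $d_{y_i}(U)\ge\lambda_x(u,v)-4J\gamma$ for every $U$ separating them.
\end{enumerate}
\end{claim}
\begin{proof}
By Claim~\ref{clm:level}, applied to each level, all pieces have models with $\sum_\Pi y_\Pi$ routable in $Jx$. Such models can be found by linear programming: routability is a multicommodity flow condition, and \eqref{eq:model} can be separated by minimum cut computations.

Consider one piece $\Pi$, initially as a single part. While some part can be split into two nonempty sets joined by arcs of total $y_\Pi$-weight less than $\gamma/4$, split it and delete those arcs. The final parts of all pieces, with their remaining arcs, are the $W_i$ and $y_i$. They satisfy (a) and (b).

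Suppose that $\Pi$ was split $p$ times, so that weight at most $p\gamma/4$ was deleted. Sum \eqref{eq:model} over the $p$ parts that do not contain the top. Each deleted arc is counted at most twice, so $p\gamma\le p\gamma/2+2J\gamma$. Thus $p\le4J$, and the deleted weight is at most $J\gamma$.

Now let $u,v$ be as in (c). The marked vertex $u$ lies in a piece $\Pi$. So does $v$, because all edges on the tree path between them have value more than $J\gamma$. Take any cut of $\Pi$ separating $u$ and $v$, and apply \eqref{eq:model} to the side without the top. The cut has weight at least $\lambda_x(u,v)-3J\gamma$ before the deletions, and at least $\lambda_x(u,v)-4J\gamma>0$ afterwards.
\end{proof}

\subsection{Choosing trees and restoring the balance}
The next two claims are known, and we include their short proofs. The first uses the peeling argument of Oveis Gharan and Saberi \cite{OS}.

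\begin{claim}\label{clm:tree}
For each $i$ one can find in polynomial time a set of arcs that forms an undirected spanning tree of $W_i$ and whose incidence vector $F_i$ satisfies
\[
d_{F_i}(U)\le\frac{16C}{\gamma}\,d_{y_i}(U)\quad\forall\,U\subseteq V,
\qquad
c\tr F_i\le\frac{32C}{\gamma}\,c\tr y_i .
\]
\end{claim}
\begin{proof}
Put $\kappa=n^2$. Form a multigraph $G$ on $W_i$ with $\lfloor8\kappa (y_i)_e/\gamma\rfloor$ copies of each arc $e$, and ignore directions. Rounding down takes less than $n^2$ from any cut, so $G$ is $\kappa$-edge-connected by (b).

Remove $\lceil\kappa/(4C)\rceil$ spanning trees one after another, each containing at most a $2C/\kappa$ fraction of every cut of $G$. This is possible by the strong thin tree theorem. Indeed, before each step fewer than $\kappa/(4C)$ trees have been removed, so every cut still has at least half of its edges. The cheapest of these disjoint trees carries at most a $4C/\kappa$ fraction of the cost of $G$, and it satisfies both bounds.
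\end{proof}

The second claim is the completion step of \cite{GHJS,AGMOS}.

\begin{claim}\label{clm:patch}
Let $F\in\bZ_+^{V\times V}$ satisfy $d_F(U)\le\beta\, d_x(U)$ for all $U$. In polynomial time one can find an integral circulation $z\ge F$ with $c\tr z\le c\tr F+2\beta\,c\tr x$.
\end{claim}
\begin{proof}
For every $U$ we have $F(\delta^-(U))\le2\beta\,x(\delta^+(U))$. By Hoffman's circulation theorem \cite[Theorem 11.2]{Schrijver}, some circulation lies between $F$ and $F+2\beta x$. A cheapest circulation subject only to the lower bounds $F$ costs no more, and it can be chosen integral.
\end{proof}

We can now prove Theorem~\ref{thm:main}(i). If $k=0$, take $z=0$. Otherwise mark one vertex in each class and set $\gamma=1/(5J)$. By Claim~\ref{clm:parts}(c), each class lies inside one set $W_i$, so it is connected by the forest $F=\sum_iF_i$. Claims~\ref{clm:parts}(a) and~\ref{clm:tree}, together with \eqref{eq:route}, give
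\[
d_F(U)\le80CJ^2\,d_x(U)\quad\forall\,U\subseteq V,
\qquad
c\tr F\le160CJ^2\,c\tr x .
\]
Claim~\ref{clm:patch} extends $F$ to an integral circulation $z$ of cost at most $320CJ^2\,c\tr x$. The components of a circulation are strongly connected, so $\lambda_z\ge1$ within each class. Since $J=O(\log\log(k+3))$, part (i) follows. For the Steiner multicycle problem, shortcut each component of $z$ to a cycle.

\subsection{Preserving higher connectivities}
For part (ii) we may assume $n\ge3$, as for $n=2$ rounding up suffices whenever $\lambda_x\ge1$. Mark all vertices, so that $J=O(\log\log(n+3))$, and put $K=\lceil200\ln n\rceil$. We treat small and large connectivities separately.

For each power of two $L$ with $1\le L<32JK$, apply part (i) to $x/L$ and take $2L$ copies of the result. This costs $O(J^2)\cdot c\tr x$ and serves all pairs with $L\le\lambda_x(u,v)<2L$. There are $O(\log\log(n+3))$ values of $L$.

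For the pairs with $\lambda_x(u,v)\ge32JK$ we use random sampling as in \cite{GHJS}. Apply Claim~\ref{clm:parts} with $\gamma=4K$. Round each coordinate of each $y_i$ up or down to an integer, independently and preserving its expectation. Let $F$ be the sum of the rounded vectors.

By (b), every undirected cut of $y_i$ in $W_i$ has value at least $K$. So for each integer $m\ge1$, at most $n^{2m+2}$ of these cuts have value in $[mK,(m+1)K)$ \cite{Karger}. By a Chernoff bound, such a cut changes by more than a third of its value with probability at most $2e^{-mK/27}\le2n^{-7m}$. Summing over $m$ and $i$ gives a failure probability of at most $3/n^2\le1/3$. By (a) and Markov's inequality, $c\tr F\le4J\,c\tr x$ except with probability at most $1/4$.

Suppose that neither failure occurs. Then $d_F(U)\le\frac43J\,d_x(U)$ for all $U$, and Claim~\ref{clm:patch} gives an integral circulation $z'\ge F$ of cost at most $7J\,c\tr x$. If $\lambda_x(u,v)\ge32JK=8J\gamma$ and $U$ separates $u$ from $v$, then (c) yields
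\[
z'(\delta^+(U))~\ge~\tfrac12\,d_F(U)~\ge~\tfrac13\big(\lambda_x(u,v)-4J\gamma\big)~\ge~\tfrac16\,\lambda_x(u,v).
\]
Thus $6z'$ serves all these pairs. The cost and connectivities of $z'$ can be checked in polynomial time, so we repeat the sampling until it succeeds. Adding $6z'$ to the circulations for the small connectivities proves Theorem~\ref{thm:main}(ii).

\section{An Example for Independent Sampling}
In \cite{GHJS}, each arc $e$ is sampled $K=O(\log n)$ times with probability $x_e$. The following example shows that, once small cuts are allowed, this cannot be applied to $x$ directly.

Fix $\ell\ge2$. Join two vertices $s$ and $t$ by $m$ paths from $s$ to $t$ and $m$ paths from $t$ to $s$, all internally disjoint and with $\ell$ arcs each. Put $x_e=1/m$ on every arc. Then $x$ is a circulation on $n=\Theta(m)$ vertices with $\lambda_x(s,t)=1$. An arc appears in the sample with probability at most $K/m$. The sample connects $s$ and $t$, even weakly, only if it contains one of the $2m$ paths entirely. This has probability at most $2m(K/m)^\ell$, so constant success probability requires $K=\Omega(n^{1-1/\ell})$.

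The example does not give a lower bound on the integrality gap of \eqref{eq:lp}. We do not know whether the factors in Theorem~\ref{thm:main} can be replaced by constants.

\end{document}
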